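\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spt}{\operatorname{spt}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[A short existence proof for robust classifiers]{A short proof of the existence of saddle points in multiclass adversarial training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Garc\'ia Trillos, Jacobs, and Kim showed that the distributionally robust model of multiclass adversarial training has a saddle point whose classifier is Borel measurable. We give a short proof of their theorem, in its full generality, from textbook functional analysis. Both optimal strategies come from one linear maximization problem. The classifier is the pointwise lower limit of an averaged maximizing sequence, and the attack is a Hahn--Banach multiplier for the constraint. No transport duality, multimarginal problem, tightness argument, or measurable selection is used. The first half of the proof also gives Borel solutions of the closed-ball and open-ball models, for every positive budget and on every Polish space.
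\end{abstract}

\maketitle

\section{Introduction}

An accurate classifier can often be misled by very small changes to its input \cite{GSS}. Adversarial training responds by treating learning as a game: a learner chooses a classifier, and an adversary then moves the data so as to increase the error. The first mathematical question about this game is whether the two players have optimal strategies.

The question is not trivial even for an agnostic learner, who may use any Borel measurable soft classifier. The adversary can move mass onto any given point within its reach, so a classifier has to be defined everywhere, and not only up to the null sets of a fixed measure. This rules out a direct appeal to weak compactness of the set of classifiers. Garc\'ia Trillos, Jacobs, and Kim \cite[Theorem 2.5]{GJK} nevertheless obtained a Borel saddle point for any number of classes and for a large family of lower semi-continuous costs. Their proof builds on the theory of generalized barycenters and multimarginal optimal transport that they developed in \cite{MOT}.

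The purpose of this paper is to prove the same theorem directly. To a classifier $f$ we attach a \emph{guarantee} $g$: at each clean data point, $g$ is a lower bound for the probability of a correct answer plus the price of the attack. We then maximize the mean of $g$. Two observations finish the proof.

First, the mean of $g$ involves only the clean distribution, so weak compactness does apply to the guarantees, and after averaging they converge almost everywhere. The classifiers need not converge at all, because every constraint survives a pointwise lower limit. Second, the optimal value is a finite concave function of an additive perturbation of the cost. A supporting linear functional of this function is a measure, and that measure is an optimal attack.

\subsection{Organization of the paper}
Section \ref{sec:setup} describes the models, states the results, and discusses earlier work. Section \ref{sec:tools} proves the two observations above. Section \ref{sec:proofs} combines them into the saddle point theorem and then treats the two ball models. Section \ref{sec:conclusion} concludes. The Appendix states the standard facts that we use.

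\section{Set-up and main results}\label{sec:setup}

We work in the setting of \cite{GJK}. Let $(\X,d)$ be a Polish metric space of features, let $\Y=\{1,\dots,K\}$ be the discrete set of labels, and put $\Z=\X\times\Y$. The data distribution $\mu$ belongs to the set $\mathcal P(\Z)$ of Borel probability measures on $\Z$. The learner chooses from
\[
\F:=\{f:\X\to\Delta_\Y \text{ Borel}\},\qquad
\Delta_\Y:=\Big\{u\in[0,1]^K:\sum_{i\in\Y}u_i\le 1\Big\}.
\]
We also regard $f\in\F$ as a real function on $\Z$, by writing $f(x,i):=f_i(x)$. Its risk under $\widetilde\mu\in\mathcal P(\Z)$ is then
\[
R(f,\widetilde\mu):=1-\int_\Z f\,d\widetilde\mu .
\]

Let $c:\X\times\X\to[0,\infty]$ be a cost. For $z=(x,i)$ and $\tilde z=(\tilde x,j)$, set $c_\Z(z,\tilde z):=c(x,\tilde x)$ if $i=j$, and $c_\Z(z,\tilde z):=\infty$ otherwise. The price of replacing $\mu$ by $\widetilde\mu$ is
\[
C(\mu,\widetilde\mu):=\inf_{\pi\in\Gamma(\mu,\widetilde\mu)}\int_{\Z\times\Z}c_\Z\,d\pi ,
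\]
where $\Gamma(\mu,\widetilde\mu)$ is the set of couplings. The \emph{distributional-perturbing model}, or DRO model, is
\begin{equation}\label{eq:DRO}
R^*_{DRO}:=\inf_{f\in\F}\ \sup_{\widetilde\mu\in\mathcal P(\Z)}\big\{R(f,\widetilde\mu)-C(\mu,\widetilde\mu)\big\}.
\end{equation}

In the \emph{open-ball} and \emph{closed-ball} models, the adversary instead moves each data point within a budget $\varepsilon>0$:
\begin{align}
R^o_\varepsilon&:=\inf_{f\in\F}R^o_\varepsilon(f), &
R^o_\varepsilon(f)&:=\int_\Z\sup_{\tilde x\in B_\varepsilon(x)}\{1-f_i(\tilde x)\}\,d\mu(x,i),\label{eq:open}\\
\overline R_\varepsilon&:=\inf_{f\in\F}\overline R_\varepsilon(f), &
\overline R_\varepsilon(f)&:=\int_\Z\sup_{\tilde x\in \overline B_\varepsilon(x)}\{1-f_i(\tilde x)\}\,d\overline\mu(x,i).\label{eq:closed}
\end{align}
Here $\overline\mu$ is the completion of $\mu$. Both integrals are well defined. The strict superlevel sets of the first integrand are open. Those of the second are projections of Borel sets, and so are universally measurable by Lusin's theorem on analytic sets \cite[Theorem 21.10]{Kechris}. We write $c_\varepsilon$ for the cost that equals $0$ where $d(x,\tilde x)\le\varepsilon$ and $\infty$ elsewhere.

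\subsection{Main results}

The following hypothesis is Assumption 2.3 of \cite{GJK} without the symmetry of $c$, which we do not need.

\begin{assumption}\label{assump}
The cost $c:\X\times\X\to[0,\infty]$ is lower semi-continuous and vanishes on the diagonal. Whenever $\{x_n\}$ is bounded and $\sup_n c(x_n,\tilde x_n)<\infty$, the sequence $\{(x_n,\tilde x_n)\}$ has a convergent subsequence in $\X\times\X$.
\end{assumption}

Our main goal is a new proof of the next statement.

\begin{theorem}[Theorem 2.5 in \cite{GJK}]\label{thm:main}
Under Assumption \ref{assump}, there are $f^*\in\F$ and $\widetilde\mu^*\in\mathcal P(\Z)$ such that
\begin{equation}\label{eq:saddle}
R(f^*,\widetilde\mu)-C(\mu,\widetilde\mu)\le R(f^*,\widetilde\mu^*)-C(\mu,\widetilde\mu^*)\le R(f,\widetilde\mu^*)-C(\mu,\widetilde\mu^*)
\end{equation}
for all $f\in\F$ and $\widetilde\mu\in\mathcal P(\Z)$. In particular, $f^*$ is a Borel solution of \eqref{eq:DRO}.
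\end{theorem}

The other two main theorems of \cite{GJK} follow with little extra work. The first is contained in the next result.

\begin{theorem}[cf.\ Theorem 2.9 in \cite{GJK}]\label{thm:balls}
For every $\varepsilon>0$, each of the problems \eqref{eq:open} and \eqref{eq:closed} has a solution in $\F$. If bounded subsets of $\X$ are relatively compact, as is assumed in \cite{GJK}, then one classifier solves both \eqref{eq:closed} and \eqref{eq:DRO} with $c=c_\varepsilon$, and the two optimal values agree.
\end{theorem}

\begin{theorem}[Theorem 2.10 in \cite{GJK}]\label{thm:same}
The set of $\varepsilon>0$ with $R^o_\varepsilon\ne\overline R_\varepsilon$ is at most countable. For $\varepsilon$ outside this set, each solution of \eqref{eq:closed} solves \eqref{eq:open}.
\end{theorem}

\subsection{Discussion and literature review}

The proof of Theorem \ref{thm:main} in \cite{GJK} starts from a chain of results in \cite{MOT}. These identify \eqref{eq:DRO} with a generalized barycenter problem, rewrite that as a multimarginal problem with $2^K-1$ couplings, establish duality for both, give dual attainment for bounded Lipschitz costs, and turn optimal potentials into classifiers. A general cost is then approximated by Lipschitz costs. The passage to the limit requires convergence of the multimarginal costs, tightness of the barycenters, and weak$^*$ limits of the potentials. Propositions \ref{prop:learner} and \ref{prop:adversary} below replace this whole chain, including the part imported from \cite{MOT}.

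We know of no other earlier proof in this generality, and the recent paper \cite{KK} refers to \cite{GJK} for existence. The duality theory is extended to general losses in \cite{GG}, where Borel measurability of the candidate optimizer is a hypothesis. For countably supported $\mu$, an optimal classifier is obtained in \cite{ZZYH} from a fractional packing problem, whose variables are a discrete version of our guarantees.

For two classes and ball constraints, existence theorems appear in \cite{AFM,PJ,BGM,FNW}. The closest of these to our argument is that of Frank and Niles-Weed \cite{FNW}, who work in $\R^d$, apply Fenchel--Rockafellar duality to a convex relaxation, and construct Borel minimizers through complementary slackness. For the multiclass open-ball model, \cite{GJK} gives existence outside a countable set of budgets. Theorem \ref{thm:balls} has no exceptional budgets, but we claim no priority for this: multiclass existence results for the total variation formulation and the underlying robust problem are given in the thesis \cite{Siethoff}.

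The techniques that we use are classical. The guarantee $g$ plays the role of the dual potentials of \cite{MOT,GJK}. The difference is that we keep $f$ as a variable next to $g$, since it is the elimination of $f$ that creates the multimarginal constraints. Extracting a dual optimizer by weak compactness or by convex combinations is a known device in optimal transport; see Kellerer \cite{Kellerer} and \cite{ST,BLS}. Producing a coupling from the Hahn--Banach theorem goes back at least to Strassen \cite{Strassen}. It underlies the usual proof of Kantorovich duality \cite[Chapter 1]{Villani} and its analogue in robust optimization \cite{BM}. We use it in the perturbational form of \cite{Rockafellar}. The contribution of this paper is to show that these two devices, applied to the pair $(f,g)$, prove all of Theorem \ref{thm:main}.

\section{The distributional-perturbing model and its linear formulation}\label{sec:tools}

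\subsection{Classifiers with guarantees}

For now we assume only that $c\ge0$ and that $c$ vanishes on the diagonal.

\begin{definition}
A pair $(f,g)$ is \emph{admissible} if $f\in\F$, the function $g:\Z\to\R$ is bounded and Borel, and
\begin{equation}\label{eq:adm}
g(z)\le f(\tilde z)+c_\Z(z,\tilde z)\qquad\text{for all } z,\tilde z\in\Z .
\end{equation}
We set
\begin{equation}\label{eq:v}
v:=\sup\Big\{\int_\Z g\,d\mu:\ (f,g)\text{ is admissible}\Big\}.
\end{equation}
\end{definition}

The admissible pairs form a convex set containing $(0,0)$. Taking $\tilde z=z$ in \eqref{eq:adm} gives $g\le1$, so $0\le v\le1$.

\subsection{Existence of an optimal pair}

\begin{proposition}\label{prop:learner}
The supremum in \eqref{eq:v} is attained.
\end{proposition}

\begin{proof}
Let $(f^n,g^n)$ be a maximizing sequence. The right-hand side of \eqref{eq:adm} is non-negative, so we may replace $g^n$ by $\max\{g^n,0\}$ and assume that $0\le g^n\le1$. By Mazur's lemma in $L^2(\mu)$ (Lemma \ref{lem:mazur}), suitable convex combinations of the tails of $\{g^n\}$ converge $\mu$-a.e. The same combinations of the pairs $(f^n,g^n)$ are again admissible and maximizing. We may therefore assume that $g^n$ converges $\mu$-a.e.

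Define, at every point of $\Z$,
\[
f^*:=\liminf_{n\to\infty}f^n,\qquad g^*:=\liminf_{n\to\infty}g^n .
\]
These are Borel functions with values in $[0,1]$, and $f^*\in\F$ because
\[
\sum_{i\in\Y}f_i^*(x)\le\liminf_{n\to\infty}\sum_{i\in\Y}f^n_i(x)\le1 .
\]
Taking lower limits in \eqref{eq:adm}, with $z$ and $\tilde z$ fixed, shows that $(f^*,g^*)$ is admissible. By dominated convergence, $\int g^*d\mu=\lim_n\int g^n d\mu=v$.
\end{proof}

\begin{remark}
The candidate classifier in \cite[(4.1)]{GJK} is a pointwise \emph{upper} limit. Its membership in $\F$ is not automatic, since the sequence $(1,0),(0,1),(1,0),\dots$ has upper limit $(1,1)\notin\Delta_\Y$. A lower limit always stays in $\Delta_\Y$, and averaging beforehand ensures that it loses no value.
\end{remark}

\subsection{From the optimal value to an optimal attack}

We use Assumption \ref{assump} through two consequences. Taking $\tilde x_n=x_n$ shows that closed bounded subsets of $\X$ are compact; the same then holds in $\Z$ and in $\Z\times\Z$ with their product metrics. Also, for every compact $S\subseteq\Z$ and every $M<\infty$,
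\begin{equation}\label{eq:compact}
\{(z,\tilde z):\ z\in S,\ c_\Z(z,\tilde z)\le M\}\quad\text{is compact}.
\end{equation}
Indeed, any sequence in this set has a convergent subsequence, and the set is closed because $c_\Z$ is lower semi-continuous. Below, $C_c$ denotes the continuous real functions with compact support, and $\|\cdot\|$ is the supremum norm.

\begin{proposition}\label{prop:adversary}
Under Assumption \ref{assump}, there is $\widetilde\mu^*\in\mathcal P(\Z)$ such that
\begin{equation}\label{eq:attack}
\int_\Z f\,d\widetilde\mu^*+C(\mu,\widetilde\mu^*)\le v\qquad\text{for all } f\in\F .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: a multiplier.} For $h\in C_c(\Z\times\Z)$, let $V(h)$ be the supremum of $\int g\,d\mu$ over all $f\in\F$ and all bounded Borel $g$ such that
\begin{equation}\label{eq:perturbed}
g(z)+h(z,\tilde z)\le f(\tilde z)+c_\Z(z,\tilde z)\qquad\text{for all }z,\tilde z\in\Z .
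\end{equation}
Then $V(0)=v$, and $V$ is non-increasing. Subtracting the constant $\|h\|$ from $g$ turns a solution of either of \eqref{eq:adm} and \eqref{eq:perturbed} into a solution of the other, so $|V(h)-v|\le\|h\|$. The triples $(f,g,h)$ satisfying \eqref{eq:perturbed} form a convex set, so $V$ is concave.

By the Hahn--Banach theorem (Theorem \ref{thm:HB}), there is a linear functional $\Lambda$ on $C_c(\Z\times\Z)$ with $\Lambda\le v-V$. In particular, $\Lambda(h)\le0$ for $h\le0$, and $\Lambda(h)\le\|h\|$ for all $h$. By the Riesz theorem (Theorem \ref{thm:riesz}), $\Lambda$ is integration against a positive Borel measure $\pi$ of mass at most $1$. Thus
\begin{equation}\label{eq:support}
V(h)+\int h\,d\pi\le v\qquad\text{for all }h\in C_c(\Z\times\Z).
\end{equation}

\emph{Step 2: continuous classifiers.} Fix a continuous $f\in\F$ and any $g\in C_c(\Z)$, and put
\[
H(z,\tilde z):=f(\tilde z)+c_\Z(z,\tilde z)-g(z).
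\]
This function is lower semi-continuous and bounded below. It is non-negative outside the compact set \eqref{eq:compact} with $S=\spt g$ and $M=\|g\|$. Hence there are $h_n\in C_c(\Z\times\Z)$ with $h_n\uparrow H$ (Lemma \ref{lem:lsc}). Since $h_n\le H$, the triple $(f,g,h_n)$ satisfies \eqref{eq:perturbed}, so $V(h_n)\ge\int g\,d\mu$. Now \eqref{eq:support} and monotone convergence give
\begin{equation}\label{eq:key}
\int\big(f(\tilde z)+c_\Z(z,\tilde z)\big)\,d\pi(z,\tilde z)+\Big[\int g\,d\mu-\int g(z)\,d\pi(z,\tilde z)\Big]\le v .
\end{equation}
The first integral is non-negative. The bracket is therefore a linear function of $g\in C_c(\Z)$ that is bounded above, and so it vanishes identically. This says that the first marginal of $\pi$ is $\mu$. Let $\widetilde\mu^*\in\mathcal P(\Z)$ be the second marginal. Then $C(\mu,\widetilde\mu^*)\le\int c_\Z\,d\pi$, and \eqref{eq:key} gives \eqref{eq:attack} for every continuous $f\in\F$.

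\emph{Step 3: Borel classifiers.} Let $f\in\F$, and let $\rho$ be the $\X$-marginal of $\widetilde\mu^*$. Choose continuous maps $f^n:\X\to\R^K$ that converge to $f$ in $L^1(\rho;\R^K)$. The nearest-point projection onto $\Delta_\Y$ is $1$-Lipschitz and fixes $\Delta_\Y$, so after composing with it we may assume that $f^n\in\F$. Then $\int f^n d\widetilde\mu^*\to\int f\,d\widetilde\mu^*$, and \eqref{eq:attack} passes to the limit.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Well-posedness of the DRO model}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $(f^*,g^*)$ from Proposition \ref{prop:learner} and $\widetilde\mu^*$ from Proposition \ref{prop:adversary}. Let $\widetilde\mu\in\mathcal P(\Z)$ and $f\in\F$. Integrating \eqref{eq:adm} for $(f^*,g^*)$ against a coupling of $\mu$ and $\widetilde\mu$, and taking the infimum over couplings, we get $v\le\int f^*d\widetilde\mu+C(\mu,\widetilde\mu)$. Together with \eqref{eq:attack}, this reads
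\[
R(f^*,\widetilde\mu)-C(\mu,\widetilde\mu)\ \le\ 1-v\ \le\ R(f,\widetilde\mu^*)-C(\mu,\widetilde\mu^*).
\]
The choice $(f,\widetilde\mu)=(f^*,\widetilde\mu^*)$ shows that $1-v$ is the middle term of \eqref{eq:saddle}, which proves \eqref{eq:saddle}. The same display shows that the supremum in \eqref{eq:DRO} is at most $1-v$ for $f^*$ and at least $1-v$ for every $f$. Hence $f^*$ solves \eqref{eq:DRO}, and $R^*_{DRO}=1-v$.
\end{proof}

\begin{remark}
Adding $1-\sum_i f_i^*$ to $f_1^*$ keeps $(f^*,g^*)$ admissible. One may therefore require $\sum_i f^*_i=1$ in Theorem \ref{thm:main}.
\end{remark}

\subsection{Well-posedness of the ball models}

\begin{proof}[Proof of Theorem \ref{thm:balls}]
Let $N(x)$ stand for $B_\varepsilon(x)$ in the case of \eqref{eq:open}, and for $\overline B_\varepsilon(x)$ in the case of \eqref{eq:closed}. Let $c(x,\tilde x)$ be $0$ for $\tilde x\in N(x)$ and $\infty$ otherwise. For $f\in\F$, put $f^N(x,i):=\inf_{\tilde x\in N(x)}f_i(\tilde x)$. The risk of $f$ in the model under consideration is $1-\int f^N d\overline\mu$, and \eqref{eq:adm} says exactly that $g\le f^N$.

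Being $\overline\mu$-measurable, $f^N$ agrees with a Borel function outside a Borel $\mu$-null set. Replacing its values on that set by $0$ gives a Borel function $0\le g\le f^N$ with the same integral. Therefore
\[
\int f^N d\overline\mu=\max\Big\{\int g\,d\mu:\ g\text{ such that }(f,g)\text{ is admissible}\Big\}.
\]
It follows that every $f\in\F$ has risk at least $1-v$, and that the classifier $f^*$ of Proposition \ref{prop:learner} has risk exactly $1-v$. That proposition does not require Assumption \ref{assump}, so the first claim is proved.

If bounded subsets of $\X$ are relatively compact, then $c_\varepsilon$ satisfies Assumption \ref{assump}. By the proof of Theorem \ref{thm:main}, the classifier $f^*$ just found for closed balls then also solves \eqref{eq:DRO}, with value $1-v$.
\end{proof}

\subsection{Connection between the two ball models}

For completeness we include the monotonicity argument of \cite{GJK}, which is already elementary.

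\begin{proof}[Proof of Theorem \ref{thm:same}]
For $\varepsilon<\varepsilon'$, inclusion of balls gives $R^o_\varepsilon(f)\le\overline R_\varepsilon(f)\le R^o_{\varepsilon'}(f)$ for all $f\in\F$, and hence $R^o_\varepsilon\le\overline R_\varepsilon\le R^o_{\varepsilon'}$. So $R^o_\varepsilon=\overline R_\varepsilon$ except possibly at the countably many jumps of the monotone function $\varepsilon\mapsto R^o_\varepsilon$. If equality holds and $f$ solves \eqref{eq:closed}, then $R^o_\varepsilon(f)\le\overline R_\varepsilon(f)=R^o_\varepsilon$.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

The proof separates the two halves of the existence problem. The learner's half rests on the fact that $\F$ is convex and closed under pointwise lower limits, and it uses no topology on $\X$. The lower semi-continuity and compactness in Assumption \ref{assump} serve only to construct the attack.

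The lower limit gives no information on $f^*$ beyond Borel measurability, so the regularity questions raised in \cite{GJK} are not addressed here. Both halves also rely on convexity. Hard classifiers with $K>2$ and parametric families such as neural networks would need other ideas.

\begin{thebibliography}{99}

\bibitem{AFM}
{\sc P.~Awasthi, N.~S. Frank, and M.~Mohri}, {\em On the existence of the adversarial Bayes classifier (extended version)}, arXiv:2112.01694 (2021).

\bibitem{BLS}
{\sc M.~Beiglb\"ock, C.~L\'eonard, and W.~Schachermayer}, {\em A general duality theorem for the Monge--Kantorovich transport problem}, arXiv:0911.4347 (2009).

\bibitem{BM}
{\sc J.~Blanchet and K.~Murthy}, {\em Quantifying distributional model risk via optimal transport}, Math. Oper. Res., 44 (2019), pp.~565--600.

\bibitem{Brezis}
{\sc H.~Brezis}, {\em Functional Analysis, Sobolev Spaces and Partial Differential Equations}, Springer, 2011.

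\bibitem{BGM}
{\sc L.~Bungert, N.~Garc\'ia Trillos, and R.~Murray}, {\em The geometry of adversarial training in binary classification}, Inf. Inference, 12 (2023), pp.~921--968.

\bibitem{FNW}
{\sc N.~S. Frank and J.~Niles-Weed}, {\em Existence and minimax theorems for adversarial surrogate risks in binary classification}, J. Mach. Learn. Res., 25 (2024), no.~58, pp.~1--41.

\bibitem{GG}
{\sc C.~A. Garc\'ia Trillos and N.~Garc\'ia Trillos}, {\em Lower bounds on adversarial robustness for multiclass classification with general loss functions}, arXiv:2510.01969 (2025).

\bibitem{MOT}
{\sc N.~Garc\'ia Trillos, M.~Jacobs, and J.~Kim}, {\em The multimarginal optimal transport formulation of adversarial multiclass classification}, J. Mach. Learn. Res., 24 (2023), no.~45, pp.~1--56; corrected version at arXiv:2204.12676.

\bibitem{GJK}
{\sc N.~Garc\'ia Trillos, M.~Jacobs, and J.~Kim}, {\em On the existence of solutions to adversarial training in multiclass classification}, arXiv:2305.00075 (2023). All numbering and comments refer to this preprint.

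\bibitem{GSS}
{\sc I.~Goodfellow, J.~Shlens, and C.~Szegedy}, {\em Explaining and harnessing adversarial examples}, International Conference on Learning Representations, 2015.

\bibitem{Kechris}
{\sc A.~S. Kechris}, {\em Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{Kellerer}
{\sc H.~G. Kellerer}, {\em Duality theorems for marginal problems}, Z. Wahrsch. Verw. Gebiete, 67 (1984), pp.~399--432.

\bibitem{KK}
{\sc J.~Kim and D.~Kwon}, {\em Statistical inference for adversarial training: central limit theorems via optimal transport}, arXiv:2609.22240 (2026).

\bibitem{PJ}
{\sc M.~S. Pydi and V.~Jog}, {\em The many faces of adversarial risk}, Adv. Neural Inf. Process. Syst., 34 (2021), pp.~10000--10012.

\bibitem{RS}
{\sc M.~Reed and B.~Simon}, {\em Methods of Modern Mathematical Physics I: Functional Analysis}, revised ed., Academic Press, 1980.

\bibitem{Rockafellar}
{\sc R.~T. Rockafellar}, {\em Conjugate Duality and Optimization}, SIAM, 1974.

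\bibitem{Rudin}
{\sc W.~Rudin}, {\em Real and Complex Analysis}, 3rd ed., McGraw-Hill, 1987.

\bibitem{ST}
{\sc W.~Schachermayer and J.~Teichmann}, {\em Characterization of optimal transport plans for the Monge--Kantorovich problem}, Proc. Amer. Math. Soc., 137 (2009), pp.~519--529.

\bibitem{Siethoff}
{\sc L.~Siethoff}, {\em Existence of Solutions and Asymptotic Behavior of Adversarial Training with General Loss Functions}, Master's thesis, Universit\"at W\"urzburg, 2025.

\bibitem{Strassen}
{\sc V.~Strassen}, {\em The existence of probability measures with given marginals}, Ann. Math. Statist., 36 (1965), pp.~423--439.

\bibitem{Villani}
{\sc C.~Villani}, {\em Topics in Optimal Transportation}, American Mathematical Society, 2003.

\bibitem{ZZYH}
{\sc Y.~Zhang, Y.~Zhu, Y.~Yang, and P.~He}, {\em Countable conflict hypergraphs characterize hidden-seed randomized multiclass robustness}, arXiv:2612.11274 (2026).

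\end{thebibliography}

\appendix
\section{Standard facts}

\subsection*{Convexity}

\begin{lemma}[Mazur]\label{lem:mazur}
If $\{g^n\}$ is bounded in $L^2(\mu)$, then there are finite convex combinations $\hat g^n$ of $\{g^k:k\ge n\}$ that converge $\mu$-a.e.
\end{lemma}

Indeed, a subsequence converges weakly, convex combinations of its tails converge in norm, and a subsequence of those converges almost everywhere \cite[Theorem 3.18, Corollary 3.8, Theorem 4.9]{Brezis}.

\begin{theorem}[Hahn--Banach; Theorem III.5 in \cite{RS}]\label{thm:HB}
Let $E$ be a real vector space, and let $p:E\to\R$ be convex with $p(0)=0$. Then there is a linear functional $\Lambda$ on $E$ with $\Lambda\le p$.
\end{theorem}

\subsection*{Functions with compact support}

Let $(W,d_W)$ be a metric space whose closed bounded subsets are compact.

\begin{theorem}[Riesz; Theorems 2.14, 2.18, and 3.14 in \cite{Rudin}]\label{thm:riesz}
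Every positive linear functional $\Lambda$ on $C_c(W)$ is integration against a unique positive Borel measure, whose mass is $\sup\{\Lambda(h):0\le h\le1\}$. Moreover, $C_c(W)$ is dense in $L^1(\rho)$ for every finite positive Borel measure $\rho$ on $W$.
\end{theorem}

\begin{lemma}\label{lem:lsc}
Let $H:W\to(-\infty,\infty]$ be lower semi-continuous, bounded below, and non-negative outside a compact set. Then $H$ is the pointwise limit of a non-decreasing sequence in $C_c(W)$.
\end{lemma}

\begin{proof}
Fix $w_0\in W$ and let $\chi_n(w):=\min\{1,(n-d_W(w,w_0))_+\}$, so that $\chi_n\in C_c(W)$ and $\chi_n\uparrow1$. For large $m$ we have $H+m\chi_m\ge0$, so it suffices to treat $H\ge0$. In that case take
\[
h_n(w):=\chi_n(w)\inf_{w'\in W}\big\{\min\{H(w'),n\}+n\,d_W(w,w')\big\}.
\]
The infimum is $n$-Lipschitz in $w$, non-decreasing in $n$, and lies between $0$ and $H(w)$. If $t<H(w)$, then $H>t$ on some ball $B_r(w)$, and the infimum is at least $\min\{t,n,nr\}$. Hence $h_n\uparrow H$.
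\end{proof}

\end{document}
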